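\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pd}{\partial}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\softmax}{softmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\thispagestyle{empty}

\begin{center}
\textbf{\Large Distributions on the simplex closed under\\[4pt] perturbation and amalgamation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{40pt}

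\begin{center}
{\bf Abstract}
\end{center}
We study which parametric families on the simplex are preserved both by perturbation, which reweights the categories, and by amalgamation, which merges them. On three or more categories, the only such location families consist of normalized independent positive stable variables. No independence, symmetry or regularity is assumed. The same families are the only variants of the Concrete (or Gumbel-softmax) distribution whose mean is exactly the vector of category probabilities. We then allow any finite number of parameters. An exchangeable model lies in a finite-dimensional family closed under both operations if and only if its conditional Laplace exponent lies in a fixed finite-dimensional span of functions $s^\alpha (\log s)^k$. Finite dimension for three categories already forces this. The number of parameters per category then tends to an integer, every nondegenerate example is heavy-tailed, and closure under changes of temperature is impossible.

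\newpage

\section{Introduction}

The Concrete distribution \cite{mamnte, jagupo} replaces a categorical random variable by a random point of the simplex. Chow \cite{chow} emphasized that it is a location-scale family for the vector space structure of the simplex, and showed that its information metric is hyperbolic. Addition in this vector space is perturbation, which multiplies the parts by positive weights and renormalizes. Scalar multiplication is powering, which changes the temperature.

Categories can also be merged. Merging takes categorical distributions to categorical distributions, and the corresponding operation on the simplex, which adds parts together, is called amalgamation. It is not linear for the vector space structure, and it does not preserve the Concrete family. The relaxation of a categorical variable therefore depends on how finely its outcomes were listed.

The same difficulty is long familiar in compositional data analysis \cite{aitchison82, aitchison}. A model should survive a change in the units of the parts, which is a perturbation, and it should survive the pooling of parts. The Dirichlet family has the second property but not the first. The logistic-normal family \cite{aitshe} has the first but not the second. Normalizing independent infinitely divisible variables gives further families closed under amalgamation \cite{fahapr}, while adding location and scale parameters to the Dirichlet family gives the Schl\"omilch families \cite{chow2}. In this article we ask which families have both properties.

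One example is classical. Normalized independent positive stable variables describe occupation times in the work of Lamperti \cite{lamperti} and of Barlow, Pitman and Yor \cite{bapiyo}; see \cite{pitman} for a survey. We call their law the Lamperti distribution. Our first result, Theorem \ref{locationthm}, is that on three or more parts no other location family is closed under amalgamation. The proof reduces the problem to a separability equation of the kind solved by Bohnenblust \cite{bohnenblust} and Leontief \cite{leontief}. The closest characterization known to us concerns infinite ranked sequences of masses whose law is invariant under independent random reweighting \cite{ruzaiz, arguin}. Here three parts suffice, and the weights are deterministic.

A location family has as few parameters as closure under perturbation permits, so one might hope to repair the familiar distributions by adding more. Our main result, Theorem \ref{mainthm}, determines when this can be done for an exchangeable model. It can be done exactly when the parts, before normalization, are conditionally independent with Laplace exponent in a fixed finite-dimensional span of functions $s^\alpha (\log s)^k$. The result extends to models in which each part carries its own parameter. It follows that no finite number of additional parameters repairs the Concrete, Dirichlet or logistic-normal families. It also follows that no finite-dimensional family containing a nondegenerate exchangeable model is closed under perturbation, amalgamation and powering together.

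Exponents of this form occur in the work of Linnik and Zinger on linear forms in independent variables \cite{kalira, zinger}. Our last step, from a finite-dimensional translation-invariant space to such functions, is also the one used by Dynkin \cite{dynkin} and Ferguson \cite{ferguson} for sufficient statistics. Those arguments have independence available, so that taking logarithms makes the problem linear. For an arbitrary mixture we need a substitute. We observe that a certain Jacobian determinant is a polynomial in the number of parts that have been merged. Its lowest coefficient leads to a Gram determinant, whose vanishing is a linear differential equation for the random Laplace exponent.

In Section 2, we recall the Lamperti distribution and compare it with the Concrete distribution. In Section 3, we classify location families. In Section 4, we treat families with any finite number of parameters.

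\section{Lamperti distribution}

This section fixes notation and collects known facts, with their short proofs.

Let $\R_+ = (0, \infty)$, and let $S_K = \{ \vec x \in \R_+^K : \sum_i x_i = 1 \}$ be the open simplex, where $K \geq 2$. The closure of $\vec z \in \R_+^K$ is $\Cl \vec z = \vec z / \sum_i z_i$. For $\vec s \in \R_+^K$ and $t \in \R$, perturbation and powering are
\begin{align}
\vec s \oplus \vec x & = \Cl (s_1 x_1, \ldots, s_K x_K) , & t \odot \vec x & = \Cl (x_1^t, \ldots, x_K^t) .
\end{align}
In the log-ratio coordinates $\log (x_i / x_K)$, which identify $S_K$ with $\R^{K-1}$, these are translation and scaling. An ordered partition $A = (A_1, \ldots, A_K)$ of $\{1, \ldots, n\}$ into nonempty blocks defines an amalgamation from $S_n$ to $S_K$,
\begin{equation}
A \vec x = \bigg( \sum_{i \in A_1} x_i , \ldots , \sum_{i \in A_K} x_i \bigg) .
\end{equation}
The \emph{location family} of a random point $\vec X$ of $S_K$ consists of the laws of $\vec s \oplus \vec X$. Its \emph{location-scale family} consists of the laws of $\vec s \oplus (t \odot \vec X)$ with $t > 0$.

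\subsection{Basic properties}

For $0 < \tau \leq 1$, let $T_1, \ldots, T_K$ be independent positive stable variables, with $\E e^{-u T_i} = e^{-u^\tau}$. If $\tau = 1$ then $T_i = 1$. If $\tau < 1$ then, for real $q$, the moment $\E T_i^q$ is finite exactly when $q < \tau$. For $\vbeta \in \R_+^K$, the Lamperti distribution $L(\vbeta, \tau)$ is the law of
\begin{equation}
\vec X = \Cl (\beta_1^{1/\tau} T_1 , \ldots , \beta_K^{1/\tau} T_K) .
\label{lamperti}
\end{equation}

\begin{proposition}
\label{basicprop}
If $\vec X \sim L(\vbeta, \tau)$, then
\begin{align}
\vec s \oplus \vec X & \sim L(\vbeta \oplus (\tau \odot \vec s), \tau) , & A \vec X & \sim L(A \vbeta, \tau) , & \E \vec X & = \Cl \vbeta .
\end{align}
\end{proposition}

\begin{proof}
The variable $Z_i = \beta_i^{1/\tau} T_i$ has Laplace transform $\exp(- \beta_i u^\tau)$. Multiplying it by $s_i$ replaces $\beta_i$ by $\beta_i s_i^\tau$, and adding independent such variables adds their parameters. With $\beta_+ = \sum_j \beta_j$, we also have
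\[
\E X_i = \int_0^\infty \E \big( Z_i e^{- u \sum_j Z_j} \big) \, \dd u = \int_0^\infty \beta_i \tau u^{\tau - 1} e^{- \beta_+ u^\tau} \, \dd u = \frac{\beta_i}{\beta_+} . \qedhere
\]
\end{proof}

\subsection{Relation to the Concrete distribution}

Write $\softmax(\vec x) = \Cl(e^{x_1}, \ldots, e^{x_K})$. The Concrete distribution $C(\vbeta, \tau)$ is the law of
\begin{equation}
\softmax [ (\log \vbeta + \vec W) / \tau ] ,
\label{relaxation}
\end{equation}
where the $W_i$ are independent standard Gumbel variables. The Lamperti distribution is given by the same formula with $W_i = \tau \log T_i$.

If $W'$ is standard Gumbel and independent of $T_1$, then
\begin{equation}
\mathbb P (\tau \log T_1 + \tau W' \leq x) = \E \exp (- T_1 e^{- x / \tau}) = \exp (- e^{-x}) .
\end{equation}
This decomposition of a Gumbel variable is used for nested logit models in \cite{cardell}. It shows that $\tau \log T_1$ tends in law to a Gumbel variable as $\tau \to 0$. It also shows that a $C(\vbeta, \tau)$ variable is an $L(\vbeta, \tau)$ variable perturbed by an independent $C(\vec 1, 1)$ variable.

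The two distributions recover the categorical distribution $\Cl \vbeta$ in different ways. For the Concrete distribution, one takes the largest part of $\vec X$. For the Lamperti distribution, one draws a category with probabilities $\vec X$.

\section{Location families}

Let $\vec X$ be any random point of $S_K$. For $\vec s \in \R_+^K$, define
\begin{align}
\Phi(\vec s) & = \E \log (\vec s \cdot \vec X) , & \vmu(\vec s) & = \E (\vec s \oplus \vec X) .
\end{align}
Since $\min_i s_i \leq \vec s \cdot \vec X \leq \max_i s_i$, both functions are smooth whatever the law of $\vec X$, and
\begin{equation}
\mu_i (\vec s) = s_i \frac{\pd \Phi}{\pd s_i} > 0 .
\label{gradient}
\end{equation}

\subsection{Means}

\begin{lemma}
\label{meanlemma}
The function $\vmu$ determines the law of $\vec X$.
\end{lemma}

\begin{proof}
By \eqref{gradient} and $\Phi(\vec 1) = 0$, it determines $\Phi$. The derivatives of $\Phi$ at $\vec 1$ are
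\[
\pd_{i_1} \cdots \pd_{i_k} \Phi (\vec 1) = (-1)^{k-1} (k-1)! \, \E (X_{i_1} \cdots X_{i_k}) ,
\]
and the law of a bounded random vector is determined by its moments.
\end{proof}

\begin{proposition}
\label{meanprop}
Let $\vec p \in S_K$ and $\tau \in \R$. Then $\vmu(\vec s) = \vec p \oplus (\tau \odot \vec s)$ for all $\vec s$ if and only if $0 < \tau \leq 1$ and $\vec X \sim L(\vec p, \tau)$.
\end{proposition}

\begin{proof}
Proposition \ref{basicprop} gives one direction. Conversely, suppose that $\vmu$ has the stated form. Then $\E \vec X = \vec p$. Differentiating $\mu_i$ with respect to $s_j$ at $\vec 1$ gives $\E (X_i X_j) = \tau p_i p_j$ for $j \neq i$, so $\tau > 0$. Summing over $j \neq i$ gives
\begin{equation}
\Var X_i = (1 - \tau) p_i (1 - p_i) ,
\end{equation}
so $\tau \leq 1$. The distribution $L(\vec p, \tau)$ therefore exists and has the same function $\vmu$, and Lemma \ref{meanlemma} applies.
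\end{proof}

\begin{corollary}
Let $\tau > 0$, and let $\vec W$ be any random vector in $\R^K$. The relaxation \eqref{relaxation} has mean $\Cl \vbeta$ for every $\vbeta$ if and only if $\tau \leq 1$ and its law is $L(\vbeta, \tau)$ for every $\vbeta$.
\end{corollary}

\begin{proof}
Take $\vec X = \softmax (\vec W / \tau)$, $s_i = \beta_i^{1/\tau}$ and $\vec p = \Cl \vec 1$ in Proposition \ref{meanprop}.
\end{proof}

\subsection{Amalgamation}

We now show that closure under amalgamation is equivalent to Luce's independence of irrelevant alternatives \cite{luce} for the mean.

\begin{theorem}
\label{locationthm}
Let $K \geq 3$, and let $\vec X$ be a random point of $S_K$. The following are equivalent.
\begin{enumerate}
\item[(a)] For each pair $i \neq j$, the laws obtained by merging parts $i$ and $j$ of $\vec s \oplus \vec X$, as $\vec s$ varies, lie in one location family on $S_{K-1}$.
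\item[(b)] For each pair $i \neq j$, the ratio $\mu_i(\vec s) / \mu_j(\vec s)$ depends only on $s_i / s_j$.
\item[(c)] $\vec X \sim L(\vec p, \tau)$ for some $\vec p \in S_K$ and $0 < \tau \leq 1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{basicprop} shows that (c) implies (a).

Assume (a), and consider the pair $1, 2$. Any two members of a location family are perturbations of each other. For $a, b > 0$ there are therefore positive numbers $\rho, \gamma_3, \ldots, \gamma_K$, depending on $a$ and $b$, with $\gamma_3 = 1$ and
\begin{equation}
\Cl (a X_1 + b X_2 , X_3 , \ldots , X_K) \overset{d}{=} \Cl (\rho X_1 + \rho X_2 , \gamma_3 X_3 , \ldots , \gamma_K X_K) .
\label{samelaw}
\end{equation}
For $k \geq 4$, the law of $\log (X_k / X_3)$ is then invariant under translation by $\log \gamma_k$, so $\gamma_k = 1$.

Fix $\vec s' = (s_3, \ldots, s_K)$ and $u > 0$. Apply to both sides of \eqref{samelaw} the bounded function
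\[
(y_0, \vec y') \mapsto \log \frac{y_0 + \vec s' \cdot \vec y'}{y_0 + u \, \vec s' \cdot \vec y'} ,
\]
and take expectations. After rearranging, we obtain
\[
\Phi(a, b, \vec s') - \Phi(\rho, \rho, \vec s') = \Phi(a, b, u \vec s') - \Phi(\rho, \rho, u \vec s') .
\]
The right side tends to zero as $u \to \infty$, by bounded convergence. Hence
\begin{equation}
\Phi(a, b, \vec s') = \Phi(\rho(a, b), \rho(a, b), \vec s') .
\end{equation}
The derivative of $\Phi(\rho, \rho, \vec s')$ with respect to $\rho$ is positive, so $\rho(a, b)$ is smooth by the implicit function theorem. It follows that $\pd_1 \Phi / \pd_2 \Phi = \pd_a \rho / \pd_b \rho$ does not depend on $\vec s'$. By \eqref{gradient}, neither does $\mu_1 / \mu_2$. Since $\vmu$ is unchanged by rescaling $\vec s$, this proves (b).

Assume (b), and write $\log (\mu_i / \mu_j) = h_{ij} (\log s_i - \log s_j)$. The functions $h_{ij}$ are smooth, and for distinct $i, j, k$ they satisfy
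\begin{equation}
h_{ij}(u) + h_{jk}(v) = h_{ik}(u + v) .
\end{equation}
Differentiation gives $h_{ij}'(u) = h_{ik}'(u + v) = h_{jk}'(v)$ for all $u$ and $v$, so all these derivatives equal one constant $\tau$. Thus $\vmu(\vec s) = \vmu(\vec 1) \oplus (\tau \odot \vec s)$, and (c) follows from Proposition \ref{meanprop}.
\end{proof}

The Concrete distributions at different temperatures form one location-scale family. No family of that kind with a density is closed under amalgamation.

\begin{corollary}
Let $K \geq 4$, and let $\vec X$ have a density on $S_K$. There is a pair of parts whose merging does not map the location-scale family of $\vec X$ into one location-scale family on $S_{K-1}$.
\end{corollary}

\begin{proof}
Suppose otherwise, and fix a pair and $t > 0$. As $\vec s$ varies, the merged laws of $\vec s \oplus (t \odot \vec X)$ differ by perturbation and by powering with some exponent $\sigma > 0$. The log-ratio of two unmerged parts has a nondegenerate law that changes only by translation, so $\sigma = 1$. By Theorem \ref{locationthm}, $t \odot \vec X$ has a Lamperti distribution with some parameter $\tau_t < 1$. In particular, $\E (X_1 / X_2)^t = \infty$ for every $t > 0$. But the case $t = 1$ and \eqref{lamperti} show that this moment is finite for $0 < t < \tau_1$.
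\end{proof}

\section{Families with finitely many parameters}

We now allow amalgamation to change the shape of a distribution as well as its location. A \emph{closed family} $\F$ consists of a set $\F_K$ of laws on $S_K$ for each $K \geq 2$, such that perturbations and amalgamations of members are again members.

\subsection{Number of parameters}

We use a notion of dimension that does not refer to a parameterization. Let $\dim \F_K$ be the least integer $r \geq 0$ such that, for all smooth compactly supported functions $\varphi_1, \ldots, \varphi_{r+1}$ on $S_K$, the set
\begin{equation}
\bigg\{ \bigg( \int \varphi_1 \, \dd P , \ldots , \int \varphi_{r+1} \, \dd P \bigg) : P \in \F_K \bigg\}
\end{equation}
has Lebesgue measure zero in $\R^{r+1}$. If there is no such $r$, the dimension is infinite. If these integrals are locally Lipschitz functions of $r$ real parameters, then $\dim \F_K \leq r$. This covers densities depending smoothly on $r$ parameters, whether identifiable or not, and countable unions of such families.

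\begin{lemma}
\label{ranklemma}
Let $\F$ be a closed family, let the law of $\vec X$ belong to $\F_n$, and let $A$ be a partition into $K$ blocks. Let $\varphi_1, \ldots, \varphi_m$ be bounded smooth functions on $S_K$ with bounded first derivatives in log-ratio coordinates. Then the Jacobian of the map
\begin{equation}
\vec x \mapsto \big( \E \, \varphi_l \big( A ( (e^{x_1}, \ldots, e^{x_n}) \oplus \vec X ) \big) \big)_{l = 1}^m
\label{testmap}
\end{equation}
has rank at most $\dim \F_K$ at every $\vec x \in \R^n$.
\end{lemma}

\begin{proof}
The log-ratios of the amalgamated vector are differences of the functions $\log \sum_{i \in A_k} e^{x_i} X_i$. Their derivatives in $\vec x$ of each positive order are bounded uniformly in $\vec X$, so we may differentiate under the expectation.

Let $r = \dim \F_K$, and suppose first that the $\varphi_l$ have compact support. Then \eqref{testmap} is smooth. If its rank exceeded $r$ somewhere, some $r + 1$ components would form a submersion there, and their image would have positive measure. This contradicts the definition of $r$.

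In general, multiply $\varphi_l(\xi)$ by $\chi(\xi / N)$, where $\xi$ denotes the log-ratio coordinates and $\chi$ is a smooth cutoff equal to $1$ near the origin. As $N \to \infty$, the Jacobians converge by bounded convergence, and the rank bound passes to the limit.
\end{proof}

\subsection{Exchangeable parts}

Let $Z_0, Z_1, Z_2, \ldots$ be an exchangeable sequence of positive random variables. By de Finetti's theorem \cite{aldous}, they are independent with common law $\nu$, conditionally on a random probability measure $\nu$ on $\R_+$, called the directing measure. The conditional Laplace exponent is
\begin{equation}
\Psi(s) = - \log \int e^{- s z} \, \nu (\dd z) .
\end{equation}
It is increasing, concave and real analytic on $\R_+$, and tends to zero as $s \to 0$.

By a \emph{generalized polynomial} we mean a real function on $\R_+$ that is a finite sum
\begin{equation}
\sum_\alpha P_\alpha (\log s) \, s^\alpha ,
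\label{genpoly}
\end{equation}
where the exponents $\alpha$ are distinct complex numbers and the $P_\alpha$ are nonzero complex polynomials. We identify functions of $s$ with functions of $x = \log s$, so that dilations become translations. The generalized polynomials are then the real solutions of linear differential equations with constant coefficients.

Let $U$ be uniform on $[0, 1]$ and independent of everything else, and define the random function
\begin{equation}
g(x) = \Psi (e^{x + U} / Z_0) .
\end{equation}
Conditioning on $\nu$, $Z_0$ and $U$ gives
\begin{equation}
\E \exp \bigg( - \frac{e^U}{Z_0} \sum_{i = 1}^N e^{x_i} Z_i \bigg) = \E \exp \bigg( - \sum_{i = 1}^N g(x_i) \bigg) .
\label{laplace}
\end{equation}
The left side involves only ratios of parts. The function $e^{-g}$ is an average of translates of $\exp(- e^x)$, so each of its derivatives is bounded by a nonrandom constant. Differentiating its logarithm, and using $g \geq 0$, we obtain nonrandom constants $C_l$ with
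\begin{equation}
| g^{(l)}(x) | \leq C_l \, e^{l g(x)} , \qquad l \geq 1 .
\label{gbound}
\end{equation}

The next lemma is the main step.

\begin{lemma}
\label{gramlemma}
Let $\F$ be a closed family with $\dim \F_3 \leq r$. Suppose that the law of $\Cl(Z_1, \ldots, Z_n)$ belongs to $\F_n$ for some $n \geq (r + 2)^2$. Then for each $x \in \R$ there are nonrandom numbers $c_1, \ldots, c_{r+1}$, not all zero, such that $\sum_l c_l \, g^{(l)}(x) = 0$ almost surely.
\end{lemma}

\begin{proof}
Put $m = r + 1$ and $M = n - m - 1$, so that $M \geq m (m + 1)$. By exchangeability, the law of $\Cl(Z_0, \ldots, Z_{M + m})$ belongs to $\F_n$. Give weight $1$ to $Z_0$, weight $e^x$ to each of $Z_1, \ldots, Z_M$, and weight $e^{y_j}$ to $Z_{M + j}$, where $y_1 < \cdots < y_m \leq x$. For an integer $k$ with $1 \leq k \leq M$, amalgamate into the three blocks
\[
\{1, \ldots, k\} , \qquad \{k + 1, \ldots, M + m\} , \qquad \{0\} .
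\]

Firstly, we apply Lemma \ref{ranklemma}. In the log-ratio coordinates $\xi_1, \xi_2$ of $S_3$, take
\begin{equation}
\varphi_l (\xi_1, \xi_2) = \frac{\pd^l}{\pd \xi_1^l} \int_0^1 \exp ( - e^{u + \xi_1} - e^{u + \xi_2} ) \, \dd u , \qquad l = 1, \ldots, m .
\end{equation}
These functions and their first derivatives are bounded. By \eqref{laplace}, the expectation of $\varphi_l$ under the amalgamated law is $\E [B_l(k) w]$, where
\begin{align}
B_l(k) & = \frac{\pd^l}{\pd t^l} \bigg|_{t = 0} e^{- k [g(x + t) - g(x)]} , & w & = \exp \bigg( - M g(x) - \sum_{j = 1}^m g(y_j) \bigg) .
\end{align}
The Jacobian with respect to $y_1, \ldots, y_m$ has rank less than $m$. Therefore
\begin{equation}
\Delta(k) := \det \big( \E [ g'(y_j) B_l(k) w ] \big)_{j, l = 1}^m = 0 , \qquad k = 1, \ldots, M .
\label{Delta}
\end{equation}

Secondly, we regard $k$ as a real variable. The weight $w$ does not depend on $k$. The function $B_l(k)$ is a polynomial in $k$ of degree at most $l$, with no constant term and with linear term $- k g^{(l)}(x)$. Each coefficient is a sum of products of derivatives of $g$ at $x$ of total order $l$. By \eqref{gbound}, its product with $g'(y_j) w$ is bounded. Hence $\Delta$ is a polynomial of degree at most $m (m + 1) / 2 < M$, and \eqref{Delta} shows that it vanishes identically. The coefficient of $k^m$ gives
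\begin{equation}
\det \big( \E [ g'(y_j) \, g^{(l)}(x) \, w ] \big)_{j, l = 1}^m = 0 .
\label{lowest}
\end{equation}

Thirdly, we let the points $y_j$ coalesce. All rows of \eqref{lowest} contain the same weight $w$. By row operations, we may thus replace $g'(y_j)$ by $(j - 1)!$ times the divided difference of $g'$ at $y_1, \ldots, y_j$. This quantity equals $g^{(j)}(\eta)$ for some $\eta \in [y_1, x]$. Since $g$ is increasing, it is bounded in absolute value by $C_j e^{j g(x)}$. As $M \geq 2m$, every integrand is now bounded uniformly in the $y_j$. Letting $y_1 \to x$, we obtain
\begin{equation}
\det \big( \E [ g^{(j)}(x) \, g^{(l)}(x) \, e^{- (n - 1) g(x)} ] \big)_{j, l = 1}^m = 0 .
\end{equation}
This is the Gram determinant of $g'(x), \ldots, g^{(m)}(x)$ with respect to a strictly positive weight, so these random variables are linearly dependent.
\end{proof}

The purpose of the variable $U$ is to supply translation invariance.

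\begin{lemma}
\label{translationlemma}
Let $V_0$ be a nonrandom finite-dimensional space of smooth functions on $\R$ that contains $g$ almost surely. Then $V_0$ has a nonrandom translation-invariant subspace that contains $\Psi$ almost surely and consists of generalized polynomials.
\end{lemma}

\begin{proof}
Let $V_1$ be the space of functions all of whose translates lie in $V_0$. By Fubini's theorem, it is almost surely true that $x \mapsto \Psi(e^{x + u} / Z_0)$ lies in $V_0$ for almost every $u \in [0, 1]$. A function belongs to $V_0$ exactly when it is annihilated by every finite combination of point evaluations that annihilates $V_0$. Each of these conditions is analytic in $u$, and so holds for all real $u$. Thus $\Psi \in V_1$ almost surely.

The space $V_1$ is finite-dimensional and translation-invariant, so it is preserved by differentiation. By the Cayley--Hamilton theorem, its members satisfy a linear differential equation with constant coefficients.
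\end{proof}

\begin{proposition}
\label{keyprop}
Under the hypotheses of Lemma \ref{gramlemma}, $\Psi$ lies almost surely in a nonrandom space of generalized polynomials of dimension at most $r$.
\end{proposition}

\begin{proof}
Take independent copies $g_1, \ldots, g_{r+1}$ of $g$. By Lemma \ref{gramlemma}, the Wronskian of $g_1', \ldots, g_{r+1}'$ almost surely vanishes at all rational points, and hence everywhere. Analytic functions with vanishing Wronskian are linearly dependent. Since each $g_i$ tends to zero at $- \infty$, the functions $g_1, \ldots, g_{r+1}$ are themselves almost surely linearly dependent.

Let $\Sigma$ be the support of the law of $g$ in the separable Fr\'echet space $C^\infty(\R)$. The linearly dependent $(r + 1)$-tuples form a closed set of full measure, which therefore contains $\Sigma^{r+1}$. The span of $\Sigma$ thus has dimension at most $r$, and we apply Lemma \ref{translationlemma} to it.
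\end{proof}

\subsection{Classification}

Let $\G$ be the smallest closed family that contains the law of $\Cl(Z_1, \ldots, Z_n)$ for every $n \geq 2$. Explicitly, $\G_K$ consists of the laws of
\begin{equation}
\Cl \bigg( \sum_{i \in A_1} s_i Z_i , \ldots , \sum_{i \in A_K} s_i Z_i \bigg)
\label{generated}
\end{equation}
for all $n$, all partitions $A$ into $K$ blocks and all $\vec s \in \R_+^n$.

\begin{theorem}
\label{mainthm}
For an exchangeable sequence of positive random variables, the following are equivalent.
\begin{enumerate}
\item[(a)] $\dim \G_3$ is finite.
\item[(b)] $\dim \G_K$ is finite for every $K$.
\item[(c)] $\Psi$ lies almost surely in a nonrandom finite-dimensional space of generalized polynomials.
\end{enumerate}
When they hold, let $V$ be the smallest nonrandom finite-dimensional dilation-invariant space containing $\Psi$ almost surely, and let $d = \dim V$. Then
\begin{equation}
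d (K - d - 1) \leq \dim \G_K \leq d K .
\label{count}
\end{equation}
Moreover, $d = 1$ if and only if, for some $\tau$, the law of $\Cl(Z_1, \ldots, Z_n)$ is $L(\vec 1, \tau)$ for every $n$.
\end{theorem}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Proposition \ref{keyprop}. Assume (c). The dilations of a generalized polynomial span a finite-dimensional space, so $V$ exists. It remains to prove \eqref{count}, which implies (b), and the last assertion.

For the upper bound, fix $n$ and $A$, and define $\ell_k \in V^*$ by $\ell_k(h) = \sum_{i \in A_k} h(s_i)$. Given $\nu$, the sums in \eqref{generated} are independent, and the Laplace exponent of the $k$th sum at $u$ is $\ell_k (\Psi(u \, \cdot))$. The law of \eqref{generated} therefore depends on $\vec s$ only through the smooth map
\[
\vec s \mapsto (\ell_1, \ldots, \ell_K) \in (V^*)^K \cong \R^{dK} .
\]
Take $dK + 1$ smooth compactly supported test functions. Their expectations are smooth in $\vec s$ and constant on the fibres of this map. By the constant rank theorem, their Jacobian has rank at most $dK$ on the dense open set where the map has locally constant rank. The same bound holds everywhere by continuity. By Sard's theorem, the vectors of expectations form a null set. There are only countably many choices of $n$ and $A$, so $\dim \G_K \leq dK$.

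For the lower bound, we work in the variable $x = \log s$. By minimality, every member of $V$ tends to zero at $- \infty$, so differentiation is injective on $V$. Choose $x_1, \ldots, x_d$ such that the functionals $h \mapsto h'(x_i)$ form a basis of $V^*$. We have $g \in V$ almost surely. By Lemma \ref{translationlemma} and minimality, no proper subspace of $V$ has this property. The bounded random variables
\[
Y_i = g'(x_i) \exp \bigg( - \sum_{j = 1}^d g(x_j) \bigg) , \qquad i = 1, \ldots, d ,
\]
are therefore linearly independent.

For a nonempty finite list $B$ of real numbers, with repetitions allowed, put $w_B = \prod_{b \in B} e^{- g(b)}$. These variables are closed under multiplication, generate the $\sigma$-field of $g$, and have the constant $1$ as a bounded limit. By the monotone class theorem, no nonzero combination of the $Y_i$ is orthogonal to all of them. Hence there are lists $B_1, \ldots, B_d$ for which the matrix $(\E [Y_i w_{B_l}])_{i, l}$ is invertible.

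Let $k = K - d - 1$, which we may assume is positive. Using disjoint sets of the variables $Z_i$, form $k$ blocks with log-weights $x_1, \ldots, x_d$ each, then $d$ blocks with log-weights $B_1, \ldots, B_d$, and finally the block $Z_0$. In log-ratio coordinates, take the $kd$ test functions
\[
\varphi_{jl}(\xi) = \int_0^1 \exp ( - e^{u + \xi_j} - e^{u + \xi_{k + l}} ) \, \dd u , \qquad 1 \leq j \leq k , \quad 1 \leq l \leq d .
\]
By \eqref{laplace}, the Jacobian of their expectations with respect to the $kd$ log-weights in the first $k$ blocks is block diagonal. Every diagonal block is $- (\E [Y_i w_{B_l}])_{i, l}$. Lemma \ref{ranklemma} gives $\dim \G_K \geq kd$.

Finally, if $d = 1$ then $\Psi(s) = c s^\tau$, with $\tau$ nonrandom and $c > 0$ random. Monotonicity and concavity give $0 < \tau \leq 1$. The variables $c^{-1/\tau} Z_i$ are then independent and positive stable, and the factor $c^{1/\tau}$ disappears under closure. Conversely, the laws $L(\vec 1, \tau)$ generate a family with $\dim \G_K \leq K - 1$, by Proposition \ref{basicprop}. Taking $K$ large in \eqref{count} gives $d = 1$.
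\end{proof}

Every positive integer $d$ occurs: take $\Psi(s) = s^{\tau_1} + \cdots + s^{\tau_d}$ with distinct $\tau_j \in (0, 1]$. Complex exponents and logarithms also occur. For $0 < \operatorname{Re} \alpha < 1$,
\begin{equation}
\int_0^\infty (1 - e^{- s z}) z^{- 1 - \alpha} \, \dd z = \frac{\Gamma(1 - \alpha)}{\alpha} \, s^\alpha ,
\label{levy}
\end{equation}
so the infinitely divisible laws with L\'evy densities $z^{- 1 - \tau} (1 + \cos \log z)$ and $z^{- 1 - \tau} (\log z)^2$ satisfy (c) when $0 < \tau < 1$.

The theorem extends to models whose parts are not alike. A \emph{labelled model} with label set $\Theta$ assigns a law $P_{\theta_1 \ldots \theta_K}$ on $S_K$ to every list of $K \geq 2$ labels. We require that permuting the parts permutes the labels, and that deleting a part and applying $\Cl$ deletes its label. The Dirichlet distribution is a labelled model, and so are the Concrete and Schl\"omilch distributions at a fixed temperature. We state the result for finite $\Theta$; for a larger label set it applies to every finite subset.

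\begin{corollary}
A labelled model with finite label set $\Theta$ lies in a closed family with $\dim \F_3 < \infty$ if and only if it has the following form. There are jointly distributed random probability measures $(\nu_\theta)_{\theta \in \Theta}$ on $\R_+$, whose Laplace exponents lie almost surely in a nonrandom finite-dimensional space of generalized polynomials. For every list of labels, $P_{\theta_1 \ldots \theta_K}$ is the law of the closure of variables that are conditionally independent with laws $\nu_{\theta_1}, \ldots, \nu_{\theta_K}$.
\end{corollary}

\begin{proof}
Fix $\theta_0 \in \Theta$. Kolmogorov's extension theorem gives positive variables $Y_{\theta, i}$, for $\theta \in \Theta$ and $i \geq 1$, such that $Y_{\theta_0, 1} = 1$ and the closure of each finite collection has the prescribed law. The sequence $(Y_{\theta_0, i})_{i \geq 2}$ is exchangeable, so its empirical distributions converge almost surely to a probability measure on $\R_+$. Divide the whole array by the smallest median of this limit, and call the result $Z_{\theta, i}$.

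This construction depends only on ratios of entries, and it commutes with finite permutations within each row. The law of the array $Z_{\theta, i}$ is therefore invariant under such permutations. By de Finetti's theorem for partial exchangeability (see Section 3 of \cite{aldous}), the entries are conditionally independent given the directing measures $\nu_\theta$ of the rows, and $Z_{\theta, i}$ has conditional law $\nu_\theta$. Necessity follows by applying Theorem \ref{mainthm} to each row.

For sufficiency, enlarge the given space to a finite-dimensional dilation-invariant space $V$. The proof of the upper bound in \eqref{count} applies with one functional on $V$ for each block and each label. It bounds the dimension on $S_K$ by $|\Theta| K \dim V$.
\end{proof}

\subsection{Heavy tails and powering}

We use the following elementary fact. If \eqref{genpoly} tends to zero as $s \to 0$, then all its exponents have positive real part. If it tends to zero as $s \to \infty$, then they all have negative real part. Indeed, the complex span of its dilations is preserved by $s \, \dd / \dd s$, so it contains each $s^\alpha$, and every member of this span has the same limit zero.

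\begin{lemma}
\label{taillemma}
If the Laplace exponent $\Psi$ of a probability measure on $\R_+$ is a generalized polynomial, then the measure is a point mass or has infinite mean.
\end{lemma}

\begin{proof}
By concavity, $\Psi(s) / s$ decreases to a limit $c \geq 0$ as $s \to \infty$. All exponents of $\Psi(s) - cs$ therefore have real part less than $1$. If the mean is finite, then $\Psi(s) = O(s)$ as $s \to 0$, so $(\Psi(s) - cs) / s^q \to 0$ for every $q < 1$. All exponents of $\Psi(s) - cs$ then have real part at least $1$. Hence there are none, and $\Psi(s) = cs$.
\end{proof}

\begin{corollary}
Suppose that a closed family $\F$ contains one of the following laws on $S_n$: a Concrete distribution, a Dirichlet distribution with equal parameters, or the logistic-normal law of $\softmax(\vec W)$, where the $W_i$ are independent normal variables with a common positive variance. Then
\begin{equation}
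\dim \F_3 > \sqrt n - 2 .
\end{equation}
In particular, if $\F$ contains such laws for arbitrarily large $n$, then $\F_3$ is infinite-dimensional.
\end{corollary}

\begin{proof}
After a perturbation, each of these is the law of $\Cl(Z_1, \ldots, Z_n)$ for independent identically distributed $Z_i$. By Proposition \ref{keyprop}, it suffices to show that their Laplace exponent is not a generalized polynomial. For gamma and lognormal variables, this follows from Lemma \ref{taillemma}.

For the Concrete distribution, $\mathbb P(Z_i \leq z) = \exp(- z^{- \tau})$. For $0 < q < \min(1, \tau)$ we have $\E Z_i^q < \infty$, and so $\Psi(s) = O(s^q)$ as $s \to 0$. On the other hand, $e^{- \Psi(s)} \geq \exp(- s z - z^{- \tau})$ for every $z > 0$, and the choice $z = s^{- 1 / (1 + \tau)}$ gives $\Psi(s) \leq 2 s^{\tau / (1 + \tau)}$. Any exponent $\alpha$ would thus satisfy
\[
\min(1, \tau) \leq \operatorname{Re} \alpha \leq \frac{\tau}{1 + \tau} ,
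\]
which is impossible.
\end{proof}

Lastly, we ask for closure under changes of temperature as well.

\begin{theorem}
Let $\F$ be a closed family that is also closed under powering by positive exponents, and suppose that $\dim \F_3 = r < \infty$. Let $Z_0, Z_1, \ldots$ be an exchangeable sequence of positive variables such that the law of $\Cl(Z_1, \ldots, Z_n)$ belongs to $\F_n$ for some $n \geq (r + 2)^2$. Then this law is the point mass at the centre of the simplex.
\end{theorem}

\begin{proof}
By Proposition \ref{keyprop}, $\Psi$ is almost surely a generalized polynomial whose exponents lie in a nonrandom finite set. The exponents that occur have positive real part, since $\Psi(s) \to 0$ as $s \to 0$. There is therefore a nonrandom $q \in (0, 1)$ such that almost surely $\Psi(s) = O(s^q)$ as $s \to 0$. Fix $0 < t < q$. By \eqref{levy},
\begin{equation}
\int z^t \, \nu(\dd z) = \frac{t}{\Gamma(1 - t)} \int_0^\infty (1 - e^{- \Psi(s)}) s^{- 1 - t} \, \dd s < \infty
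\end{equation}
almost surely. The directing measure of the exchangeable sequence $Z_i^t$ thus has finite mean. Since $\F$ is closed under powering, Proposition \ref{keyprop} also applies to this sequence. By Lemma \ref{taillemma}, its directing measure is almost surely a point mass, so all the $Z_i$ are almost surely equal.
\end{proof}

The results of this section do not describe members of a closed family that have no exchangeable or labelled extension within it. Some such hypothesis is needed, because any single law on $S_n$ generates a closed family of finite dimension. Nor have we listed which generalized polynomials are Laplace exponents, although Theorem \ref{mainthm} shows that each one that is gives a finite-dimensional closed family.

\end{document}
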